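# Outward Smoothing for Exactly Debiased Support Vector Machine in Arbitrary Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Debiasing a penalized support vector machine (SVM) involves a Hessian matrix that contains a Dirac delta function, which is customarily smoothed with a symmetric kernel. We ask on which side of the margin the kernel should sit. For Gaussian designs with known covariance, we show that the debiased direction is exactly unbiased, for all sample sizes, dimensions, bandwidths and convex penalties, if and only if the kernel lies strictly outside the margin. With such a kernel, the ordinary t-statistic of every null contrast is asymptotically standard normal once the total sample size diverges. This needs no sparsity, sample splitting or degrees-of-freedom adjustment, and places no restriction on the dimension or the number of machines.

**Keywords:** classification, debiased estimator, divide and conquer, one-sided kernel, Stein's identity

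## 1. Introduction

Penalization makes the linear support vector machine usable with many features, but it biases the coefficients. The bias invalidates tests, and it survives when estimators from several machines are averaged. Lian and Fan (2018) corrected the $l_1$-SVM by a Newton step, replacing the Dirac delta function in the Hessian by an even kernel. For $N$ observations, $p$ features and bounded sparsity, their analysis allows $M=O((N/\log p)^{1/3})$ machines. Liang et al. (2024) and Zhou et al. (2026) later constructed confidence intervals. These works also use two-sided kernels, and they rely on sparsity to make the remainder small.

Sparsity can be relaxed when the design is Gaussian with known covariance. For least squares this generally calls for a degrees-of-freedom adjustment. When $p$ is proportional to $N$, the general normality results for the debiased estimator then hold for most directions, or on average over coordinates (Bellec and Zhang, 2023; Celentano et al., 2023). The closest result for classification is that of Bellec (2025). It treats single-index models with bounded $p/N$, a smooth loss, and either a strongly convex penalty or none, again on average over coordinates. Huang and Zeng (2024) study $l_1$-penalized classifiers by the nonrigorous replica method. Exact inference is possible by holding out data or refitting for individual features (Liu et al., 2022). Our interest is in what one fit to all the local data can deliver.

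In this paper we ask whether it matters on which side of the margin the delta function is smoothed. Kernels placed strictly outside the margin turn out to be the only ones that remove the bias exactly (Theorem 1 and Proposition 4). They give asymptotic normality for every null contrast, uniformly over the dimension, the penalty and the number of machines (Theorem 2). This covers a single $l_1$-SVM with any fixed tuning parameter, a dense signal and $p\gg N$.

The proof has two ingredients. The first is that, given the support vectors, the remaining observations are a fresh sample from outside the margin. This idea has a history. It underlies leave-one-out bounds for the SVM (Vapnik, 1998) and the risk theory of Campi and Garatti (2021), and Gibbs et al. (2025) use a related property of quantile regression. In stochastic geometry it is the strong Markov property of a hull, from which Baldin and Reiß (2016) and Last and Molchanov (2022) build unbiased estimators. We combine it with Stein's identity.

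The second ingredient is that the suitably normalized length and projections of the SVM solution concentrate for every convex penalty and every dimension. This is in the spirit of Chatterjee (2014) for least squares. We prove it with Gordon's inequality, without identifying a limit.

Section 2.1 treats one machine, Section 2.2 the aggregated estimator, and Section 2.3 thresholding. Section 3 compares asymptotic variances and Section 4 concludes. Appendix A proves the supporting propositions, and Appendix B shows that the condition on the kernel is necessary.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. The $N(0,\Sigma)$ density is $\phi_\Sigma$, and the standard normal density is $\phi$. Population and local empirical means are $Pg$ and $P_ng$. When $g$ depends on the data, $Pg$ integrates over a new observation only. The constant $C$ may change from line to line.

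## 2. Outward smoothing for the penalized SVM

### 2.1 Debiased SVM

One machine holds i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i\le n$, with $p\ge2$. Put $z_i=y_ix_i$ and

$$\hat\beta=\arg\min_\beta\ \{L_n(\beta)+R(\beta)\},\qquad L_n(\beta)=n^{-1}\sum_i(1-z_i^T\beta)_+. \tag{1}$$

Ties are resolved by taking the minimizer of least Euclidean norm. Let $q$ be a bounded probability density, continuous except possibly at zero, with distribution function $Q$. We impose the following assumptions.

**(A1)** The density of $z=yx$ is $\phi_\Sigma(z)\eta(\theta^Tz)$, where $\Sigma=\Omega^{-1}$ is known and $\theta^T\Sigma\theta=1$. The unknown function $\eta$ is positive and continuously differentiable, with $\omega=\eta'/\eta>0$. The variable $\xi=\theta^Tz$ satisfies $E\xi^4<\infty$ and $E\omega(\xi)^2<\infty$.

**(A2)** The penalty $R:\mathbb R^p\to\mathbb R$ is nonrandom and convex, and $R(\beta)>R(0)=0$ for $\beta\ne0$.

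**(A3)** The kernel is *outward*: $q(t)=0$ for all $t\ge0$.

Assumption (A1) covers the two Gaussian settings of Lian and Fan (2018). Their simulations have $z\sim N(\mu,\Sigma)$, for which $\eta$ is exponential. Their Appendix B has $x\sim N(0,\Sigma)$ and $P(y=1|x)=F(\theta^Tx)$, for which $\eta(t)=F(t)+1-F(-t)$. Logistic and probit links both qualify. Assumption (A2) includes the lasso, ridge, elastic net and group lasso. For (A3), one can take $q(t)=2\phi(t)I\{t<0\}$.

Call $u$ a *contrast* if $u^T\Omega u=1$, and a *null contrast* if also $u^T\theta=0$. Given a null contrast, put $r=u^T\Omega z$. Whitening and rotating gives

$$z^T\beta=a_1\xi+a_2r+g^Tb,\qquad \beta^T\Sigma\beta=a_1^2+a_2^2+\|b\|^2, \tag{2}$$

where $a_1=\theta^T\Sigma\beta$, $a_2=u^T\beta$, and $b\in\mathbb R^{p-2}$ is linear in $\beta$. The vector $(r,g)$ is standard normal and independent of $\xi$, whose density $p_\xi=\phi\eta$ is positive.

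By Jensen's inequality, as in Li and Duan (1989), any minimizer $\beta_0$ of the population hinge risk is a multiple of $\theta$. The derivative of the risk at $a\theta$ with respect to $a$ is $-E\xi I\{a\xi\le1\}$. It equals $-E\xi=-E\omega(\xi)<0$ at zero, increases strictly for $a>0$, and is eventually positive. Hence $\beta_0=\kappa\theta$ for a unique $\kappa>0$.

The event $z^T\beta\le1$ contains $\{a_1\xi\le0,\ a_2r+g^Tb\le0\}$. By independence and the symmetry of $(r,g)$,

$$\inf_\beta E[\omega(\xi)I\{z^T\beta\le1\}]\ge\tau_0,\qquad \inf_\beta E[r^2I\{z^T\beta\le1\}]\ge v_0, \tag{3}$$

where $\tau_0=\frac12\min_\pm E[\omega(\xi)I\{\pm\xi>0\}]$ and $v_0=\frac12\min_\pm P(\pm\xi>0)$ are positive.

To motivate the estimator, let $H=E[\delta(1-z^T\beta_0)zz^T]$, and let $f_0$ be the density of $z^T\beta_0$ at 1. Then $H^{-1}u=\Omega u/f_0$ for every null contrast. As far as the direction of $\beta_0$ is concerned, the delta function therefore enters only through $f_0$. Fix $h>0$ and set

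$$\nu(\beta)=(1+\beta^T\Sigma\beta)^{1/2},\qquad h_\beta=h\nu(\beta),\qquad B=h^{-1}\sup q.$$

Let $Q_i$ and $q_i$ be the values of $Q$ and $q$ at $(1-z_i^T\hat\beta)/h_{\hat\beta}$. Smoothing the gradient and the Hessian with the same kernel gives the Newton step

$$\tilde\beta=\hat\beta+\frac{\Omega}{n\hat f}\sum_iQ_iz_i,\qquad \hat f=\frac1{nh_{\hat\beta}}\sum_iq_i.$$

A classifier is unchanged by positive scaling, so we work with $\hat f\tilde\beta$. It can be written in a form that is defined even when $\hat f=0$:

$$D=\frac1n\sum_id_i,\qquad d_i=Q_i\,\Omega z_i+q_i\,\hat\beta/h_{\hat\beta}. \tag{4}$$

We need three propositions, which are proved in Appendix A. Let $\mathcal S=\{i:z_i^T\hat\beta\le1\}$ index the support vectors, and put $K=|\mathcal S|$ and $\hat O=\{z:z^T\hat\beta>1\}$. Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal S$ and $(z_i)_{i\in\mathcal S}$. The first two propositions hold for any distribution of $z$.

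**Proposition 1** *Under (A2), $\hat\beta$ is $\mathcal F$-measurable. Given $\mathcal F$, the observations outside $\mathcal S$ are i.i.d. with law $P(\cdot\,|\hat O)$. Moreover, for every fixed function $k\ge0$,*

$$E\Big[n^{-1}\sum_{i\in\mathcal S}k(z_i)\Big]\ge\inf_\beta E[k(z)I\{z^T\beta\le1\}].$$

**Proposition 2** *Assume (A2). Let $k(z,\beta)$ vanish when $z^T\beta\le1$, and suppose $|k(z,\beta)|\le\Gamma(z)$ with $P\Gamma^2=O(1)$. Put $\hat k=k(\cdot,\hat\beta)$. As $n\to\infty$, the quantities $P_n\hat k$, $E(P_n\hat k|\mathcal F)$ and $P\hat k$ differ by $o_p(1)$.*

In all limits below, $\eta$, $q$ and $h$ are fixed unless stated otherwise. The quantities $p,\Sigma,\theta,R,u$ may vary arbitrarily. Using (2), define the unit vector

$$\pi(\beta)=(\pi_0,\pi_1,\pi_2,\pi_3)=(1,a_1,a_2,\|b\|)/\nu(\beta).$$

**Proposition 3** *Under (A1) and (A2), every sequence with $n\to\infty$ has a subsequence along which $\pi(\hat\beta)$ converges in probability to a constant.*

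Our first theorem says that the summands in (4) obey the same mean and variance identities as they would if $\hat\beta$ were nonrandom.

**Theorem 1** *Assume (A1)–(A3), and let $n\ge1$. For a contrast $u$, put $w_i=u^T\{d_i-\omega(\xi_i)Q_i\theta\}$. Then*

$$E\sum_iw_i=0,\qquad E\Big(\sum_iw_i\Big)^2=E\sum_iw_i^2. \tag{5}$$

*In particular, $ED=\tau\theta$ for some $\tau\ge\tau_0$. If $u$ is a null contrast, then $w_i=u^Td_i$ and*

$$E\exp\Big(t\sum_iw_i\Big)\le\exp\{17(1+B^2)nt^2\},\qquad t\in\mathbb R. \tag{6}$$

**Proof of Theorem 1.** The derivative of the log density in direction $u$ is $-\rho$, where $\rho(z)=u^T\Omega z-\omega(\xi)u^T\theta$. Write $\rho_i=\rho(z_i)$. We have $w_i=w(z_i,\hat\beta)$, with

$$w(z,\beta)=\rho(z)\,Q\Big(\frac{1-z^T\beta}{h_\beta}\Big)+\frac{u^T\beta}{h_\beta}\,q\Big(\frac{1-z^T\beta}{h_\beta}\Big).$$

Since $|u^T\beta|\le\nu(\beta)$, we have $|w|\le|\rho|+B$. The density has an integrable gradient, so integration by parts gives $P\rho=0$ and $Pw(\cdot,\beta)=0$ for each fixed $\beta$.

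By (A3), $w(z,\beta)=\rho(z)$ whenever $z^T\beta\le1$. Thus $w_i=\rho_i$ on $\mathcal S$, and $w(\cdot,\hat\beta)$ and $\rho$ have equal integrals over $\hat O$. Proposition 1 yields

$$E\Big(\sum_iw_i\Big|\mathcal F\Big)=E\Big(\sum_i\rho_i\Big|\mathcal F\Big)=:T, \tag{7}$$

$$\operatorname{Var}\Big(\sum_iw_i\Big|\mathcal F\Big)-\operatorname{Var}\Big(\sum_i\rho_i\Big|\mathcal F\Big)=E\Big(\sum_i(w_i^2-\rho_i^2)\Big|\mathcal F\Big). \tag{8}$$

The $\rho_i$ are i.i.d. and centered, so taking expectations proves (5). As $u$ is arbitrary, $ED=\tau\theta$ with $\tau=n^{-1}E\sum_i\omega(\xi_i)Q_i$. Proposition 1 and (3) give $\tau\ge\tau_0$.

For a null contrast, $\rho=r$ is standard normal. Jensen's inequality and (7) give $Ee^{2tT}\le e^{2nt^2}$. Given $\mathcal F$, the difference $W=\sum_iw_i-T$ is a centered i.i.d. sum. Conditional symmetrization gives

$$Ee^{2tW}\le E\prod_{i\notin\mathcal S}\cosh(4tw_i)\le\{E\cosh(4t(|r|+B))\}^n\le e^{32(1+B^2)nt^2}.$$

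The last step uses $\cosh(x+y)\le(\cosh2x+\cosh2y)/2$. The Cauchy–Schwarz inequality now proves (6). ■

**Remark 1** For a single feature, only that feature needs to be Gaussian. Suppose $x_j|x_{-j}\sim N(c^Tx_{-j},\sigma^2)$ and $y$ is independent of $x_j$ given $x_{-j}$. Then $r=y(x_j-c^Tx_{-j})/\sigma$ is standard normal and independent of $z_{-j}$. Take $h_\beta=h(1+\sigma^2\beta_j^2)^{1/2}$. The same proof gives (5) and (6) for $w_i=r_iQ_i+\sigma\hat\beta_jq_i/h_{\hat\beta}$, whatever the joint law of $(y,x_{-j})$.

### 2.2 Distributed estimation

Now let $N=nM$ observations be divided evenly among $M\ge1$ machines. Each machine computes (4) from its own fit, and the results are averaged:

$$\bar D=\frac1M\sum_{m=1}^MD^{(m)}=\frac1N\sum_{i=1}^Nd_i.$$

Define the signal factor $\hat\tau=\theta^T\Sigma\bar D$ and the observable statistic

$$T_u=\frac{\sum_{i=1}^Nu^Td_i}{\{\sum_{i=1}^N(u^Td_i)^2\}^{1/2}}.$$

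**Theorem 2** *Assume (A1)–(A3). Along any sequence of $(n,M,p,\Sigma,\theta,R,u)$ with $N\to\infty$, the following hold.*

*(i) If $u$ is a null contrast, then $T_u\to N(0,1)$ in distribution.*

*(ii) $P(\hat\tau\ge\tau_0/2)\to1$.*

*(iii) If $u$ is a contrast with $\sqrt N|u^T\theta|\to\infty$, then $|T_u|\to\infty$ in probability.*

**Proof of Theorem 2.** Passing to subsequences, we may assume that either $M\to\infty$, or $M$ is constant and $n\to\infty$.

(i) Suppose first that $M\to\infty$. The local sums $n^{-1/2}\sum_iw_i$ are i.i.d. and centered, and (6) bounds their fourth moments. By (5), their variance is $\sigma_n^2=n^{-1}E\sum_iw_i^2$. This is at least $v_0$ by Proposition 1 and (3). Since $|w_i|\le|r_i|+B$, Chebyshev's inequality across machines gives $N^{-1}\sum_{i\le N}w_i^2-\sigma_n^2=o_p(1)$. Lyapunov's theorem finishes this case.

For constant $M$, independence reduces the problem to one machine. By Proposition 3, we may assume that $\pi(\hat\beta)$ converges in probability to a constant. With $\gamma$ an independent standard normal variable, (2) gives

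$$Pw(\cdot,\beta)^2=E\{rQ(U/h)+(\pi_2/h)q(U/h)\}^2,\qquad U=\pi_0-\pi_1\xi-\pi_2r+\pi_3\gamma.$$

Here $P(U=0)=0$ for every unit vector $\pi$, so this expression is continuous in $\pi$ by dominated convergence. Hence $Pw(\cdot,\hat\beta)^2$ converges in probability to a constant $v\ge v_0$.

Let $nV_w$ and $nV_r$ be the two conditional variances in (8). Proposition 2, applied to $w^2-r^2$, gives

$$n^{-1}\sum_iw_i^2\to v,\qquad V_r-V_w\to1-v\qquad\text{in probability.} \tag{9}$$

Let $X$ stand for $w$ or $r$. Apply Lindeberg's replacement bound, conditionally on $\mathcal F$, to the summands outside $\mathcal S$. Using (7), we obtain

$$\Big|E\big(e^{it\sum_jX_j/\sqrt n}\big|\mathcal F\big)-e^{itT/\sqrt n-t^2V_X/2}\Big|\le\frac{C|t|^3}{n^{3/2}}E\Big(\sum_{j\notin\mathcal S}|X_j|^3\Big|\mathcal F\Big).$$

The right side has expectation at most $C|t|^3n^{-1/2}E(|r|+B)^3\to0$. Also, $e^{-t^2V_w/2}-e^{t^2(1-v)/2}e^{-t^2V_r/2}$ is bounded, and it tends to zero in probability by (9). Therefore

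$$Ee^{it\sum_jw_j/\sqrt n}=e^{t^2(1-v)/2}\,Ee^{it\sum_jr_j/\sqrt n}+o(1)=e^{-t^2v/2}+o(1).$$

Together with (9), this proves (i).

(ii) Applying (5) to the contrast $\Sigma\theta$ gives

$$\hat\tau=N^{-1}\sum_{i\le N}\omega(\xi_i)Q_i+O_p(N^{-1/2}). \tag{10}$$

The first term is at least the average over machines of $Y=n^{-1}\sum_{i\in\mathcal S}\omega(\xi_i)$. We have $EY\ge\tau_0$ and $EY^2\le E\omega(\xi)^2$, which suffices when $M\to\infty$. When $M$ is constant, write $Y=P_n\omega-P_n(\omega I_{\hat O})$. Proposition 2 and (3) then give $Y\ge\tau_0-o_p(1)$.

(iii) The vector $u_0=u-(u^T\theta)\Sigma\theta$ satisfies $u_0^T\theta=0$ and $u_0^T\Omega u_0\le1$. By (5), $u^T\bar D=\hat\tau u^T\theta+O_p(N^{-1/2})$. Since $|u^Td_i|\le|u^T\Omega z_i|+B$, the denominator of $T_u$ is $O_p(\sqrt N)$. Now apply (ii). ■

Because the sequence is arbitrary, the convergence in (i) is uniform over all the listed quantities. Taking $u\propto e_j$ tests $\beta_{0j}=0$. When $\beta_{0k}\ne0$, inverting the tests with $u\propto e_j-ce_k$ gives a confidence set for $\beta_{0j}/\beta_{0k}$. All these procedures use the same local fits.

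### 2.3 Thresholding the aggregated estimator

When $\beta_0$ is sparse, $\bar D$ can be thresholded as in Lee et al. (2017) and Lian and Fan (2018). Write $\bar D^c_j=\bar D_jI\{|\bar D_j|>c\}$.

**Theorem 3** *Assume (A1)–(A3), and let $\beta_0$ have $s$ nonzero entries. Put $c=12\{(1+B^2)\|\Omega\|_\infty\log p/N\}^{1/2}$. For all $n$ and $M$, with probability at least $1-2/p$,*

$$\|\bar D-\hat\tau\theta\|_\infty\le c,\qquad\|\bar D^c-\hat\tau\theta\|\le2\sqrt s\,c.$$

**Proof of Theorem 3.** Let $u_j=e_j-\theta_j\Sigma\theta$. Then $u_j^T\theta=0$, $u_j^T\Omega u_j\le\Omega_{jj}$ and $u_j^T\bar D=\bar D_j-\hat\tau\theta_j$. By (6), independence across machines and Chernoff's bound,

$$P(|u_j^T\bar D|>c)\le2\exp\Big\{-\frac{Nc^2}{68(1+B^2)\Omega_{jj}}\Big\}\le2p^{-2}.$$

A union bound proves the first claim. On that event, thresholding removes every coordinate with $\theta_j=0$, and each other coordinate has error at most $2c$. ■

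## 3. Efficiency

The moment estimator $\Omega\bar z$ is also unbiased for a multiple of $\theta$, so it is important to know what the SVM fit adds. When the local fits are consistent, at any rate, $\bar D$ recovers the precision of the centralized SVM as the bandwidth decreases.

**Corollary 1** *Assume (A1)–(A3), $n\to\infty$, and $(\hat\beta-\beta_0)^T\Sigma(\hat\beta-\beta_0)=o_p(1)$ on one machine. For arbitrary $M$ and any null contrast,*

$$\sqrt N\,u^T\bar D/\hat\tau\to N(0,\sigma_h^2),\qquad \sigma_h^2=\frac{EQ_*^2}{\{E\omega(\xi)Q_*\}^2},\qquad Q_*=Q\Big(\frac{1-\kappa\xi}{h\sqrt{1+\kappa^2}}\Big).$$

*As $h\to0$, $\sigma_h^2\to\sigma_0^2=P(\xi\le1/\kappa)/p_\xi(1/\kappa)^2$. The consistency condition holds for $R=\lambda\|\cdot\|_1$ whenever $\|\Sigma\|_\infty\le1$ and $\sqrt{\log p/n}\ll\lambda\ll1/\|\beta_0\|_1$.*

**Proof of Corollary 1.** Consistency gives $\pi(\hat\beta)\to(1,\kappa,0,0)/\sqrt{1+\kappa^2}$. By Proposition 2, the local averages of $w_i^2$ and $\omega(\xi_i)Q_i$ converge in probability to $EQ_*^2$ and $E\omega(\xi)Q_*$. They are bounded in $L_2$, so they converge in $L_1$, as do their averages over machines. Theorem 2 and (10) give the normal limit.

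As $h\to0$, $Q_*\to I\{\xi\le1/\kappa\}$. We have $\omega(t)p_\xi(t)=p_\xi'(t)+tp_\xi(t)$ and $E\xi I\{\xi\le1/\kappa\}=0$. Hence $E\omega(\xi)Q_*\to p_\xi(1/\kappa)$.

For the last claim, both $\hat\beta$ and, eventually, $\beta_0$ lie in the $l_1$ ball of radius $1/\lambda$. By symmetrization and contraction, with independent signs $\epsilon_i$,

$$E\sup_{\|\beta\|_1\le1/\lambda}|L_n(\beta)-EL_n(\beta)|\le\frac4\lambda E\Big\|\frac1n\sum_i\epsilon_iz_i\Big\|_\infty\le\frac C\lambda\sqrt{\frac{\log p}n}.$$

Here we used that $\|\Sigma\theta\|_\infty\le1$ and that $z-\xi\Sigma\theta$ is Gaussian with coordinate variances at most 1. The excess risk of $\hat\beta$ is thus at most $\lambda\|\beta_0\|_1+o_p(1)=o_p(1)$. By (2), the risk is a fixed convex function of $(a_1,(a_2^2+\|b\|^2)^{1/2})$ with unique minimizer $(\kappa,0)$. Consistency follows. ■

Since $f_0=p_\xi(1/\kappa)/\kappa$, we have

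$$\sigma_0^2=\kappa^{-2}u^TH^{-1}E[zz^TI\{z^T\beta_0\le1\}]H^{-1}u.$$

This is the sandwich variance of the classical SVM direction (Koo et al., 2008). If the eigenvalues of $\Sigma$ are bounded away from zero, a suitable $\lambda$ exists whenever $M=o(N/(s\log p))$.

For example, take $P(y=1|x)=F(\Delta\theta^Tx)$ with $F$ logistic, and let $\Delta\to\infty$. The equation for $\kappa$ shows that $\Delta/\kappa$ tends to the root $t_0>0$ of $\int_{-\infty}^{t_0}tF(t)\,dt=0$. Hence $\sigma_0^2=O(1/\Delta)$, while the variance $(E\xi)^{-2}$ of the moment estimator stays above 1. The gain can therefore be arbitrarily large. In the mixture model $z\sim N(\mu,\Sigma)$ there is no gain, since $\bar z$ is already efficient.

## 4. Conclusion

Smoothing the delta function outside the margin makes the debiased SVM direction exactly unbiased under a Gaussian design. Its t-statistics are then asymptotically valid in every dimension, for every penalty satisfying (A2) and any number of machines.

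The covariance must be known, and the penalty cannot be tuned on the data used in the fit. The proof of Proposition 3 uses compactness, so we obtain no rate for the normal approximation when $M$ is bounded. We also do not determine the sharp number of machines under the general bounded designs of Lian and Fan (2018).

## Appendix A. Proofs of Propositions

**Proof of Proposition 1.** For an index set $I$, let $\hat\beta_I$ be the least-norm minimizer of $\sum_{i\in I}(1-z_i^T\beta)_++nR(\beta)$. It exists because (A2) makes $R$ coercive.

Suppose $z_i^T\hat\beta_I>1$ for all $i\notin I$. Adding these observations does not lower the objective anywhere and leaves it unchanged at $\hat\beta_I$. The set of minimizers can only shrink and still contains $\hat\beta_I$, so $\hat\beta=\hat\beta_I$.

Suppose instead that $z_i^T\hat\beta>1$ for all $i\notin I$. The two objectives agree near $\hat\beta$. By convexity, $\hat\beta$ minimizes both, and their sets of minimizers agree near $\hat\beta$. A local minimum of the norm on a convex set is global, so again $\hat\beta=\hat\beta_I$.

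Consequently

$$\{\mathcal S=I\}=\{z_i^T\hat\beta_I\le1\ \forall i\in I\}\cap\{z_i^T\hat\beta_I>1\ \forall i\notin I\}, \tag{11}$$

and $\hat\beta=\hat\beta_I$ on this event. Conditioning on $(z_i)_{i\in I}$ proves the first two claims.

Finally, $i\notin\mathcal S$ implies $\hat\beta=\hat\beta_{\{i\}^c}$. Hence $z_i^T\hat\beta_{\{i\}^c}\le1$ implies $i\in\mathcal S$. Since $\hat\beta_{\{i\}^c}$ is independent of $z_i$, the last claim follows. ■

**Proof of Proposition 2.** We first show that $K/n$ is close to $1-P(\hat O)$. This fact, and the device of comparing sample sizes, are due to Campi and Garatti (2021). We include a short proof.

Keep the penalty $nR$ fixed. Let $\mu_j$ be the law of $P(\hat O)$ for a sample of size $j$, restricted to the event that all $j$ observations are support vectors. By (11), for a sample of size $\ell\ge j$,

$$\Pr\{K=j,\ P(\hat O)\in dx\}=\binom\ell jx^{\ell-j}\mu_j(dx).$$

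Averaging over a Poisson sample size with mean $ne^t$ gives

$$\sum_j\int\frac{(ne^t)^j}{j!}e^{-ne^t(1-x)}\mu_j(dx)=1.$$

The inequalities $(nx)^{n-j}/(n-j)!\le e^{nx}$ and $n!\le e\sqrt n(n/e)^n$ imply $\binom njx^{n-j}\le e\sqrt n\,n^je^{-n(1-x)}/j!$. Thus, at sample size $n$,

$$E\exp\{tK-n(e^t-1)(1-P(\hat O))\}\le e\sqrt n.$$

Take $t=\pm n^{-1/2}$ and use $e^t-1\le t+t^2$. Markov's inequality gives

$$1-K/n-P(\hat O)=O_p(n^{-1/2}\log n). \tag{12}$$

By Proposition 1, $E(P_n\hat k|\mathcal F)=(1-K/n)P\hat k/P(\hat O)$, interpreted as zero if $P(\hat O)=0$. Also $E\operatorname{Var}(P_n\hat k|\mathcal F)\le P\Gamma^2/n$. The Cauchy–Schwarz inequality gives

$$|P\hat k|^2\le P\Gamma^2\cdot P(\hat O),\qquad|P_n\hat k|^2\le P_n\Gamma^2\cdot(1-K/n).$$

On $\{P(\hat O)\ge n^{-1/2}\}$, these bounds and (12) give $E(P_n\hat k|\mathcal F)-P\hat k=O_p(n^{-1/4}\log n)$. On the complement, they show that both $P\hat k$ and $P_n\hat k$ are $o_p(1)$. ■

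**Proof of Proposition 3.** We show that two distinct limit values could be combined into a solution better than the optimum.

On $\mathbb R^n$, write $\langle x,y\rangle=n^{-1}x^Ty$, $|x|_j=(n^{-1}\sum_i|x_i|^j)^{1/j}$ and $|x|_\infty=\max_i|x_i|$. Put

$$\mathcal A=\{\alpha\ge0:|\alpha|_2=1\},\qquad J(U,l)=\max_{\alpha\in\mathcal A}\{\langle\alpha,U\rangle-l|\alpha|_\infty\}.$$

As a function of $U$, $J$ is convex, permutation invariant and 1-Lipschitz for $|\cdot|_2$.

Let $Z$ and $G$ have rows $z_i^T$ and $g_i^T$. Let $\gamma\in\mathbb R^n$ and $\gamma'\in\mathbb R^{p-2}$ be standard normal, independent of each other and of the data. For $e$ in a compact set and a continuous function $\psi$ on $\mathcal A$, define

$$X=\psi(\alpha)-\langle\alpha,Ge\rangle,\qquad Y=\psi(\alpha)+\|e\|\langle\alpha,\gamma\rangle-e^T\gamma'/\sqrt n.$$

Gordon's (1985) inequality, in the form of Thrampoulidis et al. (2015), states that

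$$P(\min_e\max_\alpha X<t)\le2P(\min_e\max_\alpha Y\le t), \tag{13}$$

$$P(\max_\alpha\min_eX>t)\le2P(\max_\alpha\min_eY\ge t). \tag{14}$$

The second inequality is the same comparison applied to $G^T$. Neither requires convexity. We apply them conditionally on $(\xi_i,r_i)_{i\le n}$.

*Step 1: Setup.* Let $V\in(0,1]$ be the optimal value in (1), and put $\hat l=L_n(\hat\beta)/\nu(\hat\beta)\in[0,1]$. Pass to a subsequence along which $(\pi(\hat\beta),\hat l)$ converges in law. Suppose, for a contradiction, that the limit has support points $(\pi^1,l_1)$ and $(\pi^2,l_2)$ with $\pi^1\ne\pi^2$. For $k=1,2$, define

$$m_{ki}=\pi^k_0-\pi^k_1\xi_i-\pi^k_2r_i,\qquad U_k=m_k+\pi^k_3\gamma.$$

The entries $U_{1i}$ and $U_{2i}$ are nonzero affine functions of $(\xi_i,r_i,\gamma_i)$ that are not positive multiples of each other. They therefore have opposite signs on a nonempty open set, which has positive probability. After relabeling, there are constants $0<c\le1\le C_0$ such that, with probability tending to one, the set $I=\{i:U_{1i}\ge c,\ U_{2i}\le-c\}$ has $|I|\ge cn$, and

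$$|U_1|_4,\ |U_2|_4\le C_0,\qquad n^{-1}\sum_i(1+\xi_i^2+r_i^2+\gamma_i^2)\le C_0^2.$$

Fix a small $\varepsilon\in(0,1)$. The constants $c,C_0,C$ do not depend on it. For some $\delta>0$ and all large $n$, each event

$$\mathcal E_k=\{\|\pi(\hat\beta)-\pi^k\|<\varepsilon,\ |\hat l-l_k|<\varepsilon\}$$

has probability at least $2\delta$. Choose a nonrandom $V_*$, depending on $n$, with

$$P(V\le V_*)\ge1-\delta,\qquad P(V\ge V_*)\ge\delta. \tag{15}$$

Put $l_k^-=(l_k-\varepsilon)_+$ and $l_k^+=l_k+(1+C_0)\varepsilon$. Define the nonrandom compact sets

$$\mathcal B_k=\{\beta:\|\pi(\beta)-\pi^k\|\le\varepsilon,\ R(\beta)+l_k^-\nu(\beta)\le V_*\},\qquad S_k=\{b/\nu(\beta):\beta\in\mathcal B_k\}.$$

They are nonempty, because $\hat\beta\in\mathcal B_k$ on $\mathcal E_k\cap\{V\le V_*\}$, an event of probability at least $\delta$. For $\beta\in\mathcal B_k$ and $e=b/\nu(\beta)$, the moment bound above gives

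$$\big|(\mathbf 1-Z\beta)/\nu(\beta)-(m_k-Ge)\big|_2\le C_0\varepsilon,\qquad\big|\|e\|-\pi_3^k\big|\le\varepsilon. \tag{16}$$

Let $W_k=n^{-1/2}E\max_{e\in S_k}e^T\gamma'\ge0$. Since $S_k$ lies in the unit ball, the Gaussian Poincaré inequality gives $n^{-1/2}\max_{e\in S_k}e^T\gamma'=W_k+o_p(1)$.

*Step 2: Each set $S_k$ is wide.* By (16) applied to $\hat\beta$, with probability at least $\delta-o(1)$ some $e\in S_k$ satisfies $|(m_k-Ge)_+|_1\le l_k^+$. For this $e$, $J(m_k-Ge,l_k^+)\le0$. Inequality (13) with $t=\varepsilon$ then shows that

$$J(U_k,l_k^+)\le W_k+C\varepsilon \tag{17}$$

with probability at least $\delta/2-o(1)$.

Let $U_k'$ be an independent copy of $U_k$. The difference $|J(U_k,l_k^+)-J(U_k',l_k^+)|$ is at most the quadratic Wasserstein distance between their empirical laws. That distance is $o_p(1)$, since the entries are i.i.d. from a fixed law with finite variance. By independence, (17) therefore holds with probability tending to one after enlarging $C$.

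We next replace $l_k^+$ by $l_k^-$. Given $\alpha\in\mathcal A$, apply (17), by homogeneity, to the vector with entries $\alpha_iI\{U_{ki}>0,\ \alpha_i\le A\}$, where $A=\varepsilon^{-2/3}$. At most a fraction $A^{-2}$ of the $\alpha_i$ exceed $A$. By Hölder's inequality, they contribute at most $C_0A^{-1/2}$ to $\langle\alpha,(U_k)_+\rangle$. Hence

$$\langle\alpha,(U_k)_+\rangle\le W_k+C\varepsilon+l_k^-|\alpha|_\infty+C\varepsilon A+C_0A^{-1/2}.$$

Put $W_k'=\min(W_k+C\varepsilon^{1/3},C_0)$. Using homogeneity and $|U_k|_2\le C_0$, we obtain

$$\langle\alpha,(U_k)_+\rangle\le W_k'|\alpha|_2+l_k^-|\alpha|_\infty\qquad\text{for all }\alpha\ge0. \tag{18}$$

*Step 3: Adding the two solutions gives a strict gain.* Let $c_1=c/(3C_0)$. For $\alpha\in\mathcal A$, put $I'=\{i\in I:\alpha_i\le c_1\}$ and $\alpha'=\alpha+c_1\mathbf 1_{I'}$. Since $2c_1<1\le|\alpha|_\infty$,

$$|\alpha'|_\infty=|\alpha|_\infty,\qquad|\alpha'|_2\le1+\tfrac32c_1^2|I'|/n.$$

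Apply (18) to $\alpha'$ for $k=1$ and to $\alpha$ for $k=2$. The definition of $I$ gives

$$\langle\alpha,U_1\rangle\le W_1'+l_1^-|\alpha|_\infty-\tfrac12cc_1|I'|/n,$$

$$\langle\alpha,U_2\rangle\le W_2'+l_2^-|\alpha|_\infty-cc_1|I\setminus I'|/n.$$

Write $l=l_1^-+l_2^-$ and $c_2=c^2c_1/2$. Adding and maximizing over $\alpha$ shows that, with probability tending to one,

$$J(U_1+U_2,l)\le W_1+W_2-c_2+C\varepsilon^{1/3}. \tag{19}$$

*Step 4: Return to the data.* Put $m=m_1+m_2$ and

$$\Psi=\max_{\alpha\in\mathcal A}\min_{e\in S_1+S_2}\{\langle\alpha,m-Ge\rangle-l|\alpha|_\infty\}.$$

Let $e_*$ maximize $e^T\gamma'$ over $S_1+S_2$. The Gaussian counterpart of $\Psi$ in (14) is at most

$$J(m+\|e_*\|\gamma,l)-W_1-W_2+o_p(1).$$

Given $m$, the variable $J(m+\sigma\gamma,l)$ has variance at most $\sigma^2/n$. Its mean is even and convex in $\sigma$, hence nondecreasing for $\sigma\ge0$. The vector $e_*$ is independent of $(m,\gamma)$, and $\|e_*\|\le\pi_3^1+\pi_3^2+2\varepsilon$. Therefore

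$$J(m+\|e_*\|\gamma,l)\le J(U_1+U_2,l)+2C_0\varepsilon+o_p(1).$$

By (14) and (19), if $\varepsilon$ was chosen small enough, then $\Psi<-2C_0\varepsilon$ with probability tending to one.

The optimality conditions for (1) provide $\hat\alpha\in[0,1]^n$ such that

$$V=\min_\beta\{\langle\hat\alpha,\mathbf 1-Z\beta\rangle+R(\beta)\}. \tag{20}$$

Since $V>0$, we have $\hat\alpha\ne0$. Use $\hat\alpha/|\hat\alpha|_2$ in the definition of $\Psi$ and apply (16). This yields $\beta^k\in\mathcal B_k$, $k=1,2$, with

$$\sum_k\frac{\langle\hat\alpha,\mathbf 1-Z\beta^k\rangle}{\nu(\beta^k)}<l|\hat\alpha|_\infty\le l.$$

The definition of $\mathcal B_k$ also gives

$$\sum_k\frac{R(\beta^k)}{\nu(\beta^k)}\le V_*\sum_k\frac1{\nu(\beta^k)}-l.$$

Adding these inequalities and using (20) at each $\beta^k$ gives $V<V_*$. This holds with probability tending to one, contradicting (15). ■

## Appendix B. Discussion of Assumption (A3)

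Exact unbiasedness forces the kernel to be outward, even if only weighted $l_1$ penalties are considered.

**Proposition 4** *Let $q$ be a bounded density, continuous except possibly at zero. Take $n=1$, $p=2$ and $z\sim N((1,1)^T,I)$. Suppose $ED$ is a multiple of $\beta_0$ for all $h>0$ and all penalties $\lambda|\beta_1|+\Lambda|\beta_2|$ with $\lambda,\Lambda>0$. Then (A3) holds.*

**Proof of Proposition 4.** Write $z=(X,X')^T$. When $|X'|<\Lambda$, almost surely $\hat\beta_2=0$ and $\hat\beta_1=X^{-1}I\{|X|>\lambda\}$. The hypothesis says that $E(D_1-D_2)=0$. Let $\Lambda\to\infty$ and use dominated convergence, independence and $EX=EX'=1$. We obtain $E[k(X)I\{|X|>\lambda\}]=0$ for every $\lambda>0$, where

$$k(x)=\{Q(0)-Q(1/h)\}(x-1)+\frac{q(0)\operatorname{sign}(x)}{h\sqrt{1+x^2}}.$$

Differentiating in $\lambda$ gives $k(\lambda)=-e^{-2\lambda}k(-\lambda)$. Thus $k(\lambda)$ decays exponentially as $\lambda\to\infty$, which forces $Q(0)=Q(1/h)$ and $q(0)=0$. Letting $h\to0$ gives $Q(0)=1$. By continuity, $q$ also vanishes on $(0,\infty)$. ■

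The discrepancy has a simple form at any sample size when the fit has zero hinge loss. Let $q$ be even, and let $D^\circ$ be computed with its outward version $2q(t)I\{t<0\}$. If $L_n(\hat\beta)=0$, all $K$ support vectors lie on the margin, and (4) gives

$$D=\frac12D^\circ+\frac{K\,q(0)}{n\,h_{\hat\beta}}\,\hat\beta.$$

An even kernel with $q(0)>0$ therefore adds back a multiple of the uncorrected estimator. The multiple is proportional to the fraction of support vectors and grows as the bandwidth shrinks.

## References

N. Baldin and M. Reiß. Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications*, 126, 2016.

P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators with bounded p/n. *Annals of Statistics*, 53, 2025.

P. C. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Annals of Statistics*, 51, 2023.

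M. C. Campi and S. Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. *Journal of Machine Learning Research*, 22, 2021.

M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics*, 51, 2023.

S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42, 2014.

I. Gibbs, J. J. Cherian, and E. J. Candès. Correcting the coverage bias of quantile regression. *arXiv:2511.00820*, 2025.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

H. Huang and P. Zeng. Statistical inference in classification of high-dimensional Gaussian mixture. *arXiv:2410.19950*, 2024.

J.-Y. Koo, Y. Lee, Y. Kim, and C. Park. A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research*, 9, 2008.

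G. Last and I. Molchanov. Poisson hulls. *arXiv:2212.02150*, 2022.

J. D. Lee, Q. Liu, Y. Sun, and J. E. Taylor. Communication-efficient sparse regression. *Journal of Machine Learning Research*, 18, 2017.

K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17, 1989.

H. Lian and Z. Fan. Divide-and-conquer for debiased $l_1$-norm support vector machine in ultra-high dimensions. *Journal of Machine Learning Research*, 18, 2018.

M. Liang, Y. Ning, M. A. Smith, and Y.-Q. Zhao. Inference with non-differentiable surrogate loss in a general high-dimensional classification framework. *arXiv:2405.11723*, 2024.

M. Liu, E. Katsevich, L. Janson, and A. Ramdas. Fast and powerful conditional randomization testing via distillation. *Biometrika*, 109, 2022.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. In *Conference on Learning Theory*, 2015.

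V. Vapnik. *Statistical Learning Theory*. Wiley, New York, 1998.

S. Zhou, J. Xia, and J. Zhang. Statistical inference for smoothed support vector machines in high dimensions: from offline to online data. *arXiv:2605.15911*, 2026.
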